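# Local Dynamic Feedback Linearization of Transport PDEs Beyond the Volterra Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backstepping linearizes the boundary-controlled equation $u_t=u_x+F[u]$ when $F$ is a spatial Volterra series. We drop the Volterra structure, let $F$ be any integral series with geometrically bounded kernels that starts at degree two, and study dynamic feedback near the origin. An analytic time-invariant design with finite memory linearizes the plant exactly only if static feedback does. Every plant, however, is linearized to order $N$ by a time-invariant compensator whose delay lines have total length $\lambda(N)=j-1+N2^{-j}\le\log_2N$, where $j=\lfloor\log_2N\rfloor$. Every plant is linearized exactly by a compensator with period one and two unit delay lines. For a residual set of continuous quadratic kernels, the length $\lambda(N)$ and the period are minimal among analytic designs, and both unit delays are minimal among exact analytic designs tangent to the identity.

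## 1 Introduction

Krstic [12] showed that a transport equation with a spatial Volterra nonlinearity is locally equivalent, under static boundary feedback, to a delay line. Two sequels approximate this design. The first [13] truncates it at order $N$. The second [14] replaces the truncated law by a neural operator, and argues that the feedback map matters more than the kernels used to compute it. This suggests the question studied here: what remains of exact and order-$N$ linearization when the plant has no backstepping kernels?

The Volterra structure requires the source at $x$ to depend only on the state in $[0,x]$. It is the PDE form of strict feedback, and it also underlies the parabolic designs of Vazquez and Krstic [17]. It excludes a source as simple as $(\int_0^1u\,dx)^2$. For linear plants the restriction was relaxed in [1], and Coron, Hu and Olive [4] replaced it by controllability. For nonlinear plants static feedback generally fails, so we turn to dynamic feedback.

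Two finite-dimensional results indicate what to expect. Charlet, Lévine and Marino [2] proved that a single-input system which is linearizable by dynamic feedback is linearizable by static feedback. Kang and Krener [10], continuing Krener's approximate linearization [11], showed that dynamic feedback nevertheless removes the quadratic terms of any linearly controllable single-input system. For a transport equation the natural compensator is a delay line, and we ask how long it must be.

Our contributions, all local near the origin, are:

(i) an analogue of the Charlet–Lévine–Marino theorem: an exact, analytic, time-invariant linearization with finite memory exists only if a static one does;

(ii) for every plant and every $N$, an explicit time-invariant linearization to order $N$ with memory $\lambda(N)\le\log_2N$;

(iii) for every plant, an exact linearization with period one and memory two;

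(iv) matching lower bounds for generic plants and analytic designs, where the bound on the memory in (iii) assumes tangency to the identity.

Several ideas are borrowed. Describing dynamic linearization by a parametrization of trajectories comes from flatness and explicit integrability [3,5], and its version with delays from [15]. The static step in the proof of (i) is a tool modeled on the involutivity criteria of [9] and their discrete-time forms [6,8]. The design in (iii) adapts multirate sampling [7]. The main difficulty in (i) is that a signal on an interval has no highest derivative or last sample, on which finite-dimensional proofs rely. We use Titchmarsh's convolution theorem [16] in its place.

Section 2 gives the definitions. Sections 3–4 state and prove (i). Section 5 introduces the compensator, Sections 6–7 establish (ii) and (iii), and Sections 8–9 establish (iv). Section 10 concludes.

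## 2 Plant and Parametrization Definitions

The plant is
$$u_t(x,t)=u_x(x,t)+F[u(\cdot,t)](x),\quad 0<x<1,\qquad u(1,t)=U(t),\tag{1}$$
$$F[a](x)=\sum_{n=2}^\infty\int_{[0,1]^n}f_n(x,\xi)\,a(\xi_1)\cdots a(\xi_n)\,d\xi .\tag{2}$$

**Assumption 1.** The kernels $f_n$ are Borel and symmetric in $\xi$, and $\sup|f_n|\le D_f\rho_f^{1-n}$ for some $D_f,\rho_f>0$.

This assumption is in force throughout. The plants of [12–14] are those with $f_n=0$ unless $\max_i\xi_i\le x$. Symmetrizing their kernels divides them by $n!$ and turns their growth condition into ours.

Let $X=L^1(0,1)$. For real or complex $a,a'$ with $\|a\|_1,\|a'\|_1\le R<\rho_f$, telescoping the products in (2) gives
$$\sup_x|F[a](x)-F[a'](x)|\le\ell(R)\|a-a'\|_1,\qquad \ell(R)=D_f\big((1-R/\rho_f)^{-2}-1\big).\tag{3}$$
Fix $R>0$ with $\ell(R)\le1/8$.

We write $u(t)=u(\cdot,t)$ and label the characteristics by $c=x+t$. A *trajectory* on an interval $I$ is a curve $u\in C(I;X)$ with $\|u(t)\|_1\le R$ that has a representative satisfying, for almost every $c$,
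$$u(c-t,t)-u(c-t',t')=\int_{t'}^tF[u(\sigma)](c-\sigma)\,d\sigma,\qquad t,t'\in I\cap[c-1,c].\tag{4}$$
Its *inflow* $U=u(1,\cdot)$ and its *outflow* $u(0,\cdot)$ are defined almost everywhere. Trajectories can be concatenated. A *free wave* is a function of the form $z(x+t)$. We write $S_tz=z(t+\cdot)$, restricted to whichever interval is needed.

**Definition 1 (Static linearizability).** The plant is *statically linearizable* if there is a map $T=\mathrm{Id}-K$ with the following properties. The map $K$ is analytic from a neighborhood of zero in $X$ to $L^\infty(0,1)$, with $K[0]=0$ and $DK[0]=0$. A curve $u$ of sufficiently small sup norm is a trajectory if and only if $T[u]$ is a free wave.

**Definition 2 (Parametrization).** Let $W$ be a compact interval and $r\ge0$ an integer. For each $t\in\mathbb R$, let $\Psi(t,\cdot)$ be a real-analytic map from a ball about zero in $C^r(W)$ to $X$, with $\Psi(t,0)=0$ and $D\Psi(t,0)\ne0$. Put
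$$u[z](t)=\Psi(t,S_tz).$$

- $\Psi$ is an *exact parametrization* if, for each compact interval $I$, the curve $u[z]$ is a trajectory on $I$ for all sufficiently small $z\in C^r(I+W)$.
- $\Psi$ is a *parametrization of order $N$* if, for each compact interval $I$ and each $z\in C^r(I+W)$, there are trajectories $u^\epsilon$ on $I$ with $u^\epsilon(t)=u[\epsilon z](t)+O(\epsilon^{N+1})$ in $X$, for each $t\in I$, as $\epsilon\to0$.

The *memory* of $\Psi$ is $|W|-1$. We call $\Psi$ *time-invariant* or *periodic* according to its dependence on $t$. It is *tangent to the identity* if $W=[-L_-,1+L_+]$ with $L_\pm\ge0$ and $D\Psi(t,0)w=w|_{(0,1)}$.

Suppose a compensator makes the extended state an analytic, invertible function of the state of a freely driven delay line on $W$. The plant component of that function is then a parametrization. Negative results about parametrizations therefore cover such compensators whatever their internal structure. Taking $r>0$ also allows dependence on derivatives of the signal.

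## 3 Theorem: Time-Invariant Dynamic Feedback Reduces to Static Feedback

Define
$$\omega(\eta_1,\eta_2)=\int_{\eta_1}^{1-\eta_2}f_2(x,x-\eta_1,x+\eta_2)\,dx,\qquad \eta_1,\eta_2>0,\quad\eta_1+\eta_2<1.\tag{5}$$
This function measures the quadratic interaction of two points on opposite sides of $x$. It vanishes for Volterra plants.

**Theorem 1 (Rigidity).** The plant has an exact time-invariant parametrization, with any finite memory, if and only if it is statically linearizable. In that case $\omega=0$ almost everywhere.

**Remark 1.** For $F[u]=(\int_0^1u\,dx)^2$ we have $\omega=1-\eta_1-\eta_2$. This plant has neither a static linearization nor an exact time-invariant parametrization.

The proof has two stages. We first define a curvature whose vanishing implies static linearizability. We then show that a parametrization annihilates the curvature in certain directions, and that time invariance supplies enough directions to make it vanish.

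## 4 Proof of Theorem 1

### 4.1 Prescribing One Value on Each Characteristic

**Lemma 1.** Let $I$ be a compact interval of length at most one, let $\Lambda=I+[0,1]$, and let $\tau:\Lambda\to I$ be Borel with $c-1\le\tau(c)\le c$. For $\zeta\in L^1(\Lambda)$, at most one trajectory on $I$ takes the value $\zeta(c)$ on characteristic $c$ at time $\tau(c)$. If $\|\zeta\|_1<R/2$, one exists and it is analytic in $\zeta$. Its *correction*
$$u(x,t)-\zeta(x+t)=\int_{\tau(x+t)}^tF[u(\sigma)](x+t-\sigma)\,d\sigma\tag{6}$$
is an analytic function of $\zeta$ with values in the bounded functions on $[0,1]\times I$. It has Lipschitz constant at most $1/7$, and $O(\delta)$ on the ball of radius $\delta$.

For the equation linearized along this trajectory, the same problem is uniquely solvable for all data and every such $\tau$. The correction is bounded by $1/7$ times the $L^1$ norm of the data, and the solution operator is analytic in $\zeta$.

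*Proof.* By (3), equation (6) is a fixed-point equation with contraction constant $1/8$ on the ball of radius $R$ in $C(I;X)$. The ball is preserved when $\|\zeta\|_1<R/2$. Two solutions satisfy $\sup_t\|u(t)-u'(t)\|_1\le\frac87\|\zeta-\zeta'\|_1$. Inserting this in (6) gives the Lipschitz bounds, since $\ell(\delta)=O(\delta)$. The iteration converges uniformly for complex data too, so its limit is analytic. The linearized problem is solved by a Neumann series with ratio $1/8$. ∎

On such an interval, a trajectory or a linearized solution is thus determined by its two end states. It is also determined by its initial state and inflow, or by its final state and outflow.

Take $I=[0,1]$, with $\tau=0$ for $c<1$ and $\tau=1$ for $c\ge1$. This gives the *bridge* $\Gamma(a,a')$, the unique trajectory that joins $a$ to $a'$ in time one.

### 4.2 Curvature and Static Linearization

Fix $s\in(0,1)$. During $[0,s]$, the characteristics with labels in $(0,s)$ leave the domain, those in $(s,1)$ stay, and those in $(1,1+s)$ enter. Split $\zeta=(\zeta^-,\zeta^0,\zeta^+)$ accordingly.

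Let $u_\zeta$ be the trajectory of Lemma 1 with $\tau=0$ for $c<1$ and $\tau=s$ for $c\ge1$. As functions of the label, its initial and final states have the form
$$(\zeta^-,\zeta^0)\qquad\text{and}\qquad(M(\zeta),\zeta^+).$$
Since $\|\partial_0M-\mathrm{Id}\|\le1/7$, the operator
$$A(\zeta)=-(\partial_0M)^{-1}\partial_-M\tag{7}$$
is analytic for $\|\zeta\|_1<R/2$. Its graph consists of the initial perturbations that can be erased by time $s$. We call $\partial_+A$ the *curvature*.

**Lemma 2.** If $\partial_+A\equiv0$ for every $s\in(0,1)$, the plant is statically linearizable.

*Proof.* Here "small" means that the sup norm is below a threshold depending only on $R$.

*An exchange property.* Let $u,u',\tilde u$ be small trajectories on $[0,s]$ with $u'(s)=u(s)$ and $\tilde u(0)=u(0)$. We claim that some trajectory on $[0,s]$ joins $u'(0)$ to $\tilde u(s)$.

Let $\zeta,\zeta',\tilde\zeta$ be their data. For $0\le\theta\le1$, put $\zeta^-_\theta=(1-\theta)\zeta^-+\theta\zeta'^-$ and define $\zeta^0_\theta$ by
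$$M(\zeta^-_\theta,\zeta^0_\theta,\zeta^+)=M(\zeta).$$
By contraction this is a small $C^1$ path from $\zeta^0$ to $\zeta'^0$. It satisfies $\dot\zeta^0_\theta=A\dot\zeta^-_\theta$. Since $A$ does not depend on its third argument, $M(\zeta^-_\theta,\zeta^0_\theta,\tilde\zeta^+)$ is constant in $\theta$ as well. The data $(\zeta'^-,\zeta'^0,\tilde\zeta^+)$ therefore give the required trajectory.

*The boundary residual depends only on the final state.* Define
$$\mathcal U(a)=-\int_0^1F[\Gamma(a,0)(\sigma)](1-\sigma)\,d\sigma .$$
As in [14], the *residual* of a trajectory is $b(t)=U(t)-\mathcal U(u(t))$. Let $V(a,a')$ be the residual of $\Gamma(a,a')$ on $(0,1)$. We claim that for small $a,a'$,
$$V(a,a')=V(0,a').\tag{8}$$

Put $u=\Gamma(a,a')$ and $u'=\Gamma(0,a')$. For $0<\theta<1$, let $u^\theta(t)=\Gamma(u(\theta),0)(t-\theta)$ on $[\theta,\theta+1]$, and define $u'^\theta$ likewise. The exchange property on $[\theta,1]$ gives a trajectory from $u'(\theta)$ to $u^\theta(1)$. Followed by $u^\theta$, it reaches zero at time $\theta+1$, so it is $u'^\theta$. Hence $u^\theta=u'^\theta$ on $[1,1+\theta]$.

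For almost every $t\in(0,1)$ and all rational $\theta\in(t,1)$, equation (4) on the characteristic $t+1$ reads
$$u^\theta(0,t+1)=U(t)+\int_t^\theta F[u(\sigma)](t+1-\sigma)\,d\sigma+\int_\theta^{t+1}F[u^\theta(\sigma)](t+1-\sigma)\,d\sigma .$$
As $\theta\downarrow t$, the right side tends to $U(t)-\mathcal U(u(t))$, by (3) and the continuity of $\Gamma$. The left side is the same for $u$ and $u'$. This proves (8).

*The transformation.* Put $T[a]=V(0,a)=a-K[a]$. Explicitly,
$$K[a](x)=\int_x^1F[\Gamma(0,a)(\sigma)](1+x-\sigma)\,d\sigma+\mathcal U\big(\Gamma(0,a)(x)\big),$$
where $\Gamma(0,a)(x)$ is the state at time $x$. By Lemma 1, $K$ is analytic near zero from $X$ to $L^\infty$ and has no constant or linear term. Its Lipschitz constant is at most $\frac17+\frac17\cdot\frac87<\frac13$. Thus $T$ is invertible near zero, both in $X$ and in $L^\infty$.

The properties in Definition 1 are local in time, so it suffices to consider curves on $[0,s]$ with $s\le1$. Given a small trajectory $u$, extend it to $[-1,0]$ by the bridge from $0$ to $u(0)$. By (8),
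$$T[u(t)]=V(u(t-1),u(t))=b(t-1+\cdot).$$
This is a free wave, with inflow $U-\mathcal U(u)$.

Conversely, suppose $u$ is small and $T[u(t)]=S_tz$. Extend $z$ by zero to $(0,2)$. The map $T$ sends the bridge from $T^{-1}[S_0z]$ to $T^{-1}[S_1z]$ to a free wave with end states $S_0z$ and $S_1z$. That wave is $S_tz$, so $u$ coincides with the bridge. ∎

### 4.3 A Convolution Theorem for Power Series

Write $\iota(\phi)=\inf\operatorname{supp}\phi$, with $\iota(0)=\infty$. Titchmarsh's theorem [16] states that $\iota(\phi*\psi)=\iota(\phi)+\iota(\psi)$ for compactly supported $\phi,\psi\in L^1(\mathbb R)$. We extend it by the ordering argument familiar from Gauss's lemma.

**Lemma 3.** Let $\phi_\mu,\psi_\nu\in L^1(\mathbb R)$ be supported in $[0,s]$, where $\mu,\nu$ are multi-indices of a fixed length. Let $\chi_\nu$ be nowhere vanishing functions. Suppose that, for every multi-index $\gamma$,
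$$\sum_{\mu+\nu=\gamma}\chi_\nu\cdot(\phi_\mu*\psi_\nu)=0\quad\text{almost everywhere on }(0,s).\tag{9}$$
Then $\inf_\mu\iota(\phi_\mu)+\inf_\nu\iota(\psi_\nu)\ge s$.

*Proof.* Suppose not. Then for some $\eta>0$,
$$\min_\mu\big(\iota(\phi_\mu)+\eta|\mu|\big)+\min_\nu\big(\iota(\psi_\nu)+\eta|\nu|\big)<s.$$
Each minimum is attained at finitely many indices. Let $\mu_0,\nu_0$ be the lexicographically first minimizers, and put $t^*=\iota(\phi_{\mu_0})+\iota(\psi_{\nu_0})<s$.

If $\mu+\nu=\mu_0+\nu_0$, then $\iota(\phi_\mu)+\iota(\psi_\nu)\ge t^*$. Equality makes both indices minimizers, hence lexicographically no earlier than $\mu_0$ and $\nu_0$. This forces $(\mu,\nu)=(\mu_0,\nu_0)$. So for $\gamma=\mu_0+\nu_0$, only one term of (9) survives just to the right of $t^*$. By Titchmarsh's theorem it does not vanish there, a contradiction. ∎

### 4.4 Completing the Proof of Theorem 1

If the plant is statically linearizable, $\Psi=T^{-1}$ is an exact parametrization with $W=[0,1]$.

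Conversely, let $\Psi$ be exact and time-invariant, and fix $s\in(0,1)$. Put $Z=C^r(W+[-2,2])$. For $z$ near zero in $Z$, we have $u[z]=u_{\zeta(z)}$ on $[0,s]$. The map $\zeta(z)$ is analytic, because it is read off from the two end states. For $h\in C_c^r(\mathbb R)$, the variation
$$e[z,h](t)=\partial_hu[z](t)=D\Psi(S_tz)S_th$$
solves the linearized equation on $[0,s]$. Its traces are analytic in $z$ by Lemma 1.

Call $h$ *active* at time $t$ if $w\mapsto D\Psi(w)S_th$ is not identically zero. The active times form a bounded open set, which is nonempty for some test function. Choose translates $h$ and $k$ of that function so that the active times of $h$ have supremum $s$ and those of $k$ have infimum $0$.

*Completeness of the variations.* Let $\phi$ be analytic from a ball about zero in $Z$ to $L^\infty(0,s)$, and suppose that
$$\int_0^s\phi(z)(\alpha)\,e[z,S_\theta h](0,\alpha)\,d\alpha=0\qquad\text{for all small }z\text{ and }0\le\theta\le s.\tag{10}$$
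We claim that $\phi\equiv0$.

Take $z(t)=\sum_{j=0}^Jy_j\exp(jt)$ and expand in $y=(y_0,\dots,y_J)$:
$$\phi(z)=\sum_\mu y^\mu\phi_\mu,\qquad e[z,h](0,s-\sigma)=\sum_\nu y^\nu\psi_\nu(\sigma).$$
Extend the coefficients by zero outside $(0,s)$. Time invariance gives
$$e[z,S_\theta h](t)=e[S_{-\theta}z,h](t+\theta),$$
which vanishes for $t\ge s-\theta$. The shift $S_{-\theta}$ multiplies $y_j$ by $\exp(-j\theta)$. The coefficient of $y^\gamma$ in (10) therefore yields
$$\sum_{\mu+\nu=\gamma}\exp\Big(-\theta\sum_jj\nu_j\Big)(\phi_\mu*\psi_\nu)(s-\theta)=0.$$
By Lemma 3, $p_J+q_J\ge s$, where $p_J=\inf_\mu\iota(\phi_\mu)$ and $q_J=\inf_\nu\iota(\psi_\nu)$. Both sequences are nonincreasing in $J$.

Suppose $q_J\ge\eta$ for all $J$, with $0<\eta<s$. Polynomials in $\exp(t)$ are dense in $Z$. By the identity theorem and continuity, the outflow of $e[z,h]$ then vanishes on $(s-\eta,s)$ for all small $z$. Its state at time $s$ is zero, so $e[z,h]=0$ on $[s-\eta,s]$ by Lemma 1. Hence $h$ is inactive there, contrary to its choice.

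Thus $q_J\to0$, and so $p_J\ge s$ for every $J$. All $\phi_\mu$ vanish, and density gives $\phi\equiv0$.

Reversing time in this argument proves the same claim with the inflows $e[z,S_{-\theta}k](1,\cdot)$ in place of the outflows in (10).

*The curvature annihilates the variations.* Let $h'=S_\theta h$ and $k'=S_{-\theta'}k$, with $\theta,\theta'\in[0,s]$. The final state does not vary in the direction $h'$. Hence $\partial_{h'}\zeta^+=0$ and $\partial_{h'}(M\circ\zeta)=0$, which gives
$$\partial_{h'}\zeta^0=A(\zeta)\,\partial_{h'}\zeta^- .$$
The initial state $(\zeta^-,\zeta^0)$ does not vary in the direction $k'$, for any small $z$. Differentiating in that direction yields
$$\big(\partial_+A(\zeta)[\partial_{k'}\zeta^+]\big)\,\partial_{h'}\zeta^-=0.\tag{11}$$

We express (11) through traces. For $\hat e\in L^1(0,s)$, take the linearized solution along $u_\zeta$ with zero final state and outflow $\hat e$. Let $P(\zeta)\hat e$ be its initial state on the labels $(0,s)$. For $\hat d\in L^1(0,s)$, take the solution with zero initial state and inflow $\hat d$. Let $Q(\zeta)\hat d$ be its final state on the labels $(1,1+s)$. By Lemma 1, $P$ and $Q$ are analytic and lie within $1/7$ of the identity and of the unit shift, respectively. Both are invertible.

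Fix $\varphi\in L^\infty(s,1)$ and define the bounded bilinear form
$$B(\zeta)[\hat e,\hat d]=\big\langle\varphi,\ (\partial_+A(\zeta)[Q(\zeta)\hat d])\,P(\zeta)\hat e\big\rangle .$$
Identity (11) says that
$$B(\zeta(z))\big[e[z,h'](0,\cdot),\,e[z,k'](1,\cdot)\big]=0.$$
For fixed $k'$, apply the completeness claim to the first argument. Then, for a fixed but arbitrary first argument, apply it to the second. The result is $B(\zeta(z))=0$ for all small $z$.

*The curvature vanishes everywhere.* We first show that $D\zeta(0)$ has dense range. For $z(t)=\exp(\kappa t)$, the curve $D\Psi(0)S_tz=\exp(\kappa t)D\Psi(0)z$ is a free wave. It must therefore equal $\chi(\kappa)\exp(\kappa(x+t))$ for a scalar $\chi(\kappa)$. The function $\chi$ is real-analytic. It is not identically zero, because exponentials span a dense subspace of $C^r(W)$ and $D\Psi(0)\ne0$. So the range of $D\zeta(0)$ contains $c\mapsto\exp(\kappa c)$ for a dense set of $\kappa$, and is dense in $L^1(0,1+s)$.

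If $B$ were nonzero, its lowest nonzero Taylor term would vanish on this range, which is impossible. Hence $B\equiv0$ for every $\varphi$, and $\partial_+A\equiv0$. By Lemma 2 the plant is statically linearizable.

Finally, $\partial_+A(0)=-\partial_+\partial_-M(0)$. By (6), the operator $\partial_+\partial_-M(0)$ couples the labels $\alpha$ and $1+\beta$ to the label $c\in(s,1)$ through the kernel
$$2\int_\beta^\alpha f_2(c-\sigma,\alpha-\sigma,1+\beta-\sigma)\,d\sigma=2\,\omega(c-\alpha,1+\beta-c),\qquad 0<\beta<\alpha<s.\tag{12}$$
As $s$ varies, these arguments cover the domain of $\omega$. Thus $\omega=0$ almost everywhere. ∎

## 5 Closed Loop and Target System

Let $W=[-L,1+L]$ with $L>0$. We attach a delay line to each end of the plant:
$$m_t=m_x\quad\text{on }(-L,0)\cup(1,1+L),\qquad m(1+L,t)=v(t).\tag{13}$$
Here $v$ is the new input. The extended state $\mathbf u$ equals $u$ on $(0,1)$ and $m$ on the rest of $W$.

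A design is specified by a map $H(t,w)$ whose values are bounded functions on $[0,1]$, extended by zero to $W$. It defines a new state $w$ through
$$\mathbf u=w+H(t,w),\tag{14}$$
and it couples the delay lines to the plant by
$$U(t)=m(1,t)+H(t,w)(1)+\varepsilon_1(t),\qquad m(0,t)=u(0,t)-H(t,w)(0)+\varepsilon_0(t).\tag{15}$$
The measurable signals $\varepsilon_0,\varepsilon_1$, bounded by $\varepsilon\ge0$, represent errors in evaluating the two feedback functionals. They play the role of the neural-operator error in [14].

The target system is
$$w^{\rm lin}_t=w^{\rm lin}_x\ \text{ on }W,\qquad w^{\rm lin}(1+L,t)=v(t),\qquad w^{\rm lin}(t_0)=w(t_0).\tag{16}$$
We put $\delta=\max(\|\mathbf u(t_0)\|_\infty,\|v\|_\infty)$.

## 6 Linearization under Dynamic Feedback

Let $\lambda:[1,\infty)\to\mathbb R$ satisfy $\lambda(2^j)=j$ and be affine between consecutive powers of two. Explicitly,
$$\lambda(N)=j-1+N2^{-j},\qquad 2^j\le N\le2^{j+1}.$$
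This function is increasing and concave, with $\lambda\le\log_2$ and $\lambda(2y)=\lambda(y)+1$. Hence, for positive integers $p,q$,
$$1+\tfrac12\big(\lambda(p)+\lambda(q)\big)\le\lambda(p+q),\qquad\text{with equality if }|p-q|\le1.\tag{17}$$

**Theorem 2 (Time-invariant linearization to order $N$).** For every plant and every $N\ge2$, take $2L=\lambda(N)$. There is a time-invariant $H$, polynomial of degree at most $N$ in $w$, with the following property. For sufficiently small $\delta$ and $\varepsilon$, the closed loop (1), (13)–(15) has a unique small solution on $[t_0,\infty)$, and
$$\|w(t)-w^{\rm lin}(t)\|_\infty\le C\delta^{N+1}+8\varepsilon,\qquad t\ge t_0.\tag{18}$$
The constant $C$ and the smallness thresholds depend on the plant and on $N$.

**Theorem 3 (Exact periodic linearization).** For every plant, take $L=1$. There is an $H$, analytic in $w$ and $1$-periodic in $t$, with the following property. For every $t_0$ and sufficiently small $\delta$ and $\varepsilon$, the closed loop has a unique small solution on $[t_0,\infty)$, and
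$$\|w(t)-w^{\rm lin}(t)\|_\infty\le8\varepsilon,\qquad t\ge t_0.\tag{19}$$
In particular, when $\varepsilon=0$ the closed loop is exactly (16) for every small input $v$.

**Remark 2.** The maps $\Psi(t,w)=w|_{(0,1)}+H(t,w)$ are parametrizations tangent to the identity. The first has order $N$ and memory $\lambda(N)$. The second is exact and has memory two. Orders $2,3,4,8$ use memory $1,\frac32,2,3$.

## 7 Proofs of Theorems 2 and 3

### 7.1 From a Parametrization to a Closed Loop

**Lemma 4.** Let $H$ be Borel with $H(t,0)=0$. Suppose that, on the ball of radius $\rho$ in $L^1(W)$, it is Lipschitz into the bounded functions with constant $O(\rho)$, uniformly in $t$. Suppose also that, for every small bounded $z$, the function
$$u^*(x,t)=z(x+t)+H(t,S_tz)(x)$$
satisfies (4) with an additional source bounded by $C_1\|z\|_\infty^{N+1}$. Then for small $\delta,\varepsilon$ the closed loop has a unique small solution, and
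$$\|w(t)-w^{\rm lin}(t)\|_\infty\le4C_1(2\delta)^{N+1}+8\varepsilon .$$

*Proof.* Near zero, (14) is inverted by contraction. The inverse has Lipschitz constant at most $2$ in the sup norm.

Integrate the closed loop along the characteristics in $W$. The value of $\mathbf u$ is an initial value or a value of $v$, plus at most one integral of $F$ over a time at most one, plus at most the two jumps in (15). This is a fixed-point equation in the norm $\sup_{t\ge t_0}\|\mathbf u(t)\|_\infty$. On a ball of radius $\rho$ its Lipschitz constant is $O(\rho)$. Choose $\rho$ so that the constant is at most $1/2$. For small $\delta,\varepsilon$ the ball is preserved, and it contains a unique solution.

Define $z$ by $S_tz=w^{\rm lin}(t)$, so that $\|z\|_\infty\le2\delta$. The curve $\mathbf u^*(t)=S_tz+H(t,S_tz)$ has the same initial state as $\mathbf u$. It satisfies the same fixed-point equation up to an error of at most $C_1(2\delta)^{N+1}+2\varepsilon$. So $\|\mathbf u-\mathbf u^*\|_\infty$ is at most twice this error. Inverting (14) costs another factor of two. ∎

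### 7.2 Kernels with Logarithmic Support

We construct
$$H(w)(x)=\sum_{n=2}^N\int_{\mathbb R^n}l_n(x,\xi)\,w(\xi_1)\cdots w(\xi_n)\,d\xi .$$
Let $l_1(y,\xi)$ be the Dirac mass at $\xi=y$, for $y\in[0,1]$. Given $l_1,\dots,l_{n-1}$, put
$$g_n(x,\xi)=\sum_{j=2}^n\ \sum_{\substack{n_1+\dots+n_j=n\\ n_i\ge1}}\int_{[0,1]^j}f_j(x,y)\prod_{i=1}^jl_{n_i}(y_i,\xi^{(i)})\,dy.\tag{20}$$
Here $\xi^{(1)},\dots,\xi^{(j)}$ are consecutive blocks of $\xi$ of lengths $n_1,\dots,n_j$. With $\mathbf 1=(1,\dots,1)$, define
$$l_n(x,\xi)=\int_x^{x^*}g_n\big(y,\xi+(y-x)\mathbf 1\big)\,dy,\qquad
x^*=\begin{cases}1,&x<\frac12(\min\xi+\max\xi),\\[2pt]0,&\text{otherwise.}\end{cases}\tag{21}$$
For $n\ge2$ these are bounded Borel functions. The recursion of [12] always integrates toward the outflow end. In (21) the direction depends on the midrange of $\xi$, and this keeps the supports short.

**Lemma 5.** If $l_n(x,\xi)\ne0$, then
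$$\max\xi-\min\xi\le\lambda(n),\qquad-\tfrac12\lambda(n)\le\xi_i\le1+\tfrac12\lambda(n)\quad\text{for all }i.\tag{22}$$

*Proof.* The case $n=1$ is clear. Assume (22) for lower orders, and consider a nonzero term of (20). Each entry of $\xi$ lies in the stated interval. Two entries in the same block differ by at most $\lambda(n_i)\le\lambda(n)$. Two entries in different blocks differ by at most $1+\frac12\lambda(n_i)+\frac12\lambda(n_{i'})$, which is at most $\lambda(n)$ by (17). Thus $g_n$ satisfies (22).

The translation in (21) preserves $\max\xi-\min\xi$. If $x^*=1$, then $y\ge x$, so the upper bound on the entries is preserved too. For the lower bound,
$$\min\xi=\tfrac12(\min\xi+\max\xi)-\tfrac12(\max\xi-\min\xi)>x-\tfrac12\lambda(n)\ge-\tfrac12\lambda(n).$$
If $x^*=0$, the lower bound is preserved, and $\max\xi\le x+\frac12\lambda(n)\le1+\frac12\lambda(n)$. ∎

### 7.3 Completing the Proof of Theorem 2

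By Lemma 5, $H(w)$ depends only on $w|_W$. It is a bounded polynomial without constant or linear term, so it satisfies the Lipschitz hypothesis of Lemma 4.

Let $u_n$ be the degree-$n$ part of $u^*$. For $2\le n\le N$, substituting $\alpha=\xi+t\mathbf 1$ gives
$$u_n(c-t,t)=\int_{\mathbb R^n}\int_{c-t}^{x^*}g_n\big(y,\alpha+(y-c)\mathbf 1\big)\,dy\ \prod_iz(\alpha_i)\,d\alpha .$$
Here $x^*$ depends on $(c,\alpha)$ but not on $t$. The derivative along the characteristic is therefore
$$\int_{\mathbb R^n}g_n(c-t,\xi)\prod_iz(t+\xi_i)\,d\xi .$$
By (20), this is the degree-$n$ part of $F[u^*(t)](c-t)$. So $u^*$ satisfies (4) except for the terms of $F[u^*]$ of degree greater than $N$. These are $O(\|z\|_\infty^{N+1})$, uniformly in $(x,t)$. Lemma 4 gives (18). ∎

### 7.4 Completing the Proof of Theorem 3

Let $s=t-\lfloor t\rfloor$. For $w\in L^1(-1,2)$, put $\zeta(c)=w(c-s)$ for $0<c<2$. Define $H(t,w)$ as the correction (6), at time $s$, of the bridge with data $\zeta$. This map is $1$-periodic. By Lemma 1 it is analytic and satisfies the Lipschitz hypothesis of Lemma 4.

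Take $w=S_tz$ and $t\in[j,j+1)$, with $j$ an integer. Then $\zeta=S_jz$ does not change with $t$. Hence $u^*$ follows the bridge from $S_jz|_{(0,1)}$ to $S_{j+1}z|_{(0,1)}$ on this interval. Consecutive bridges share an end state, so $u^*$ is a trajectory. Lemma 4 with $C_1=0$ gives (19). ∎

## 8 Theorem: Memory and Period Are Generically Minimal

For $0<s<1$, let $\triangle_s=\{(\alpha,\beta):0<\beta<\alpha<s\}$. Define $\Omega_s:L^1(\triangle_s)\to L^1(s,1)$ by
$$(\Omega_sg)(c)=\iint_{\triangle_s}\omega(c-\alpha,1+\beta-c)\,g(\alpha,\beta)\,d\alpha\,d\beta .$$
Call $f_2$ *nondegenerate* if every $\Omega_s$ is injective.

**Theorem 4 (Optimality).** In the space of continuous kernels $f_2$ symmetric in $\xi$, with the sup norm, the nondegenerate kernels contain a dense $G_\delta$ set. If $f_2$ is nondegenerate, the following hold for any higher-order kernels satisfying Assumption 1.

(i) Every time-invariant parametrization of order $N$ has memory at least $\lambda(N)$.

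(ii) Every exact periodic parametrization has period at least one.

(iii) Every exact parametrization tangent to the identity, periodic or not, has $L_-\ge1$ and $L_+\ge1$.

**Remark 3.** For these plants the least memory of a time-invariant parametrization of order $N$ is exactly $\lambda(N)$. Some hypothesis on the plant is needed, since Volterra plants require no memory.

## 9 Proof of Theorem 4

### 9.1 Genericity

Injectivity of $\Omega_s$ implies injectivity for smaller $s$, by extending $g$ by zero. It is therefore enough to treat rational $s$.

By (12), the kernel of $\Omega_s$ is $(\alpha-\beta)\bar f_c(\alpha,\beta)$, where $\bar f_c$ is the mean of $f_2$ over the segment in (12). For continuous $f_2$, this mean is continuous in $(c,\alpha,\beta)$ up to the boundary. So $\Omega_s$ is injective whenever the functions $\bar f_c$, $s<c<1$, span a dense subspace of $C(\overline{\triangle}_s)$.

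Fix $\chi\in C(\overline\triangle_s)$ and $\eta>0$. The kernels $f_2$ for which this span has distance less than $\eta$ from $\chi$ form an open set. We show that this set is dense. By the Stone–Weierstrass theorem, $\chi$ has distance less than $\eta$ from a sum
$$\sum_{j=1}^J\exp(-j\alpha)\,\pi_j(1+\beta-\alpha)\tag{23}$$
with continuous $\pi_j$. To any polynomial kernel symmetric in $\xi$, add an arbitrarily small nonzero multiple of
$$\sum_{j=1}^J\exp\big(j(x-\min\xi)\big)\,\pi_j(|\xi_1-\xi_2|).$$
The resulting $\bar f_c$ is a polynomial in $c$ plus a nonzero multiple of $\sum_j\exp(jc)\exp(-j\alpha)\pi_j(1+\beta-\alpha)$. The monomials and the functions $\exp(jc)$, $j\ge1$, are linearly independent on $(s,1)$. Hence the span contains every summand of (23), which proves density.

Baire's theorem, applied to countably many triples $(s,\chi,\eta)$, proves the first assertion.

### 9.2 Variations Cannot Overlap Briefly

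Let $\Psi$ be a parametrization of order $N$. For an exact one we set $N=\infty$. Write $u_n[z](t)$ for the degree-$n$ Taylor term of $u[z](t)$.

On an interval $[t_*,t_*+1]$, the terms with $n\le N$ agree with those of the bridge from $u[z](t_*)$ to $u[z](t_*+1)$. This follows from Definition 2 and the Lipschitz bound of Lemma 1. They are therefore continuous in $t$ and satisfy, in the sense of (4),
$$(\partial_t-\partial_x)u_n=\text{the degree-}n\text{ part of }F\Big[\sum_{j<n}u_j\Big],\qquad n\le N.\tag{24}$$

For $h\in C_c^r(\mathbb R)$, let $o_h(t)$ be the least $p\le N$ such that $\partial_hu_p[z](t)$ is not identically zero in $z$. Put $o_h(t)=\infty$ if there is none. For finite $n$, the set $\{t:o_h(t)\le n\}$ is open.

**Lemma 6.** Let $f_2$ be nondegenerate, let $n\le N$ be finite, and let $t_0<t_1<t_0+1$. Suppose $o_k(t_0)>n$ and $o_h(t_1)>n$. Then
$$o_k(t')+o_h(t'')>n\qquad\text{whenever }t_0\le t'\le t''\le t_1 .$$

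*Proof.* Translate time so that $[t_0,t_1]=[0,s]$. Put $e_p=\partial_hu_p$ and $d_q=\partial_ku_q$. Let $\hat e_p$ be the outflow of $e_p$ and $\hat d_q$ the inflow of $d_q$, both on $(0,s)$ and extended by zero.

*The leading variations are free waves.* By (24), the source of $e_p$ at any time is linear in $e_1,\dots,e_{p-1}$ at that time. A free wave that vanishes at both ends of an interval shorter than one vanishes throughout it. Induction on $p\le n$ now shows that $e_p=0$ on $[t,s]$ if $p<o_h(t)$, and that $e_p$ is a free wave there if $p=o_h(t)$. The same argument applies to $d_q$ on $[0,t]$. Thus
$$e_p(x,t)=\hat e_p(t+x)\ \text{ if }p\le\min(o_h(t),n),\qquad d_q(x,t)=\hat d_q(t+x-1)\ \text{ if }q\le\min(o_k(t),n).\tag{25}$$
It also follows that $\min(o_h,n+1)$ is nondecreasing on $[0,s]$. So if the lemma fails, the integer
$$n_*=\min_{0\le t\le s}\big(o_h(t)+o_k(t)\big)$$
is at most $n$.

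Let $p+q=n_*$. At each time $t$, either $p<o_h(t)$, or $q<o_k(t)$, or both are equalities. In all three cases (25) gives
$$e_p(\xi_1,t)\,d_q(\xi_2,t)=\hat e_p(t+\xi_1)\,\hat d_q(t+\xi_2-1),\tag{26}$$
with both sides zero in the first two cases.

*The mixed variation.* Put $E_j=\partial_h\partial_ku_j$ for $j\le n_*$. It vanishes at times $0$ and $s$. By (24), its source has terms linear in $E_i$ with $i<j$, and terms that contain both $e_p(t)$ and $d_q(t)$ with $p+q\le j$. The latter vanish when $p+q<n_*$. By induction, $E_j=0$ on $[0,s]$ for $j<n_*$. The source of $E_{n_*}$ is therefore
$$2\sum_{p+q=n_*}\iint f_2(x,\xi_1,\xi_2)\,e_p(\xi_1,t)\,d_q(\xi_2,t)\,d\xi .$$

Integrate from time $0$ to time $s$ along a characteristic $c\in(s,1)$. By (26) and (12), we obtain
$$\Omega_sg=0,\qquad g(\alpha,\beta)=\sum_{p+q=n_*}\hat e_p(\alpha)\hat d_q(\beta).$$
Nondegeneracy gives $g=0$ on $\triangle_s$ for every $z$.

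Now take a time $t$ that attains $n_*$. On the rectangle $0<\beta<t<\alpha<s$, the sum $g$ reduces to the single product with $p=o_h(t)$ and $q=o_k(t)$. By (25), both factors are nonzero polynomial maps of $z$. They are simultaneously nonzero for some $z$, a contradiction. ∎

### 9.3 Completing the Proof of Theorem 4

*(i)* Let $\eta>0$. Since $D\Psi(0)\ne0$, a partition of unity gives an $h$, supported in an interval of length $\eta$, with $o_h(t)=1$ for some $t$. Let $t_n^-$ and $t_n^+$ be the infimum and supremum of $\{o_h\le n\}$, and put $\Delta_n=t_n^+-t_n^-$.

A nonzero free wave stays in the domain for at least one time unit, so $\Delta_1\ge1$. Also, $h$ has an effect only while $t+W$ meets its support, so $\Delta_N\le|W|+\eta$.

We claim that
$$\Delta_n\ge1+t_p^+-t_q^-\qquad\text{whenever }p+q=n\le N.\tag{27}$$
Otherwise, choose $\theta$ with $\Delta_n-1<\theta<t_p^+-t_q^-$, and put $k=S_{-\theta}h$. Time invariance gives $o_k(t)=o_h(t-\theta)$. The times $t_0=t_n^-+\theta$ and $t_1=t_n^+$ satisfy the hypotheses of Lemma 6. But $t_q^-+\theta<t_p^+$, so there are $t'<t''$ in $[t_0,t_1]$ with $o_k(t')\le q$ and $o_h(t'')\le p$. This contradicts the lemma.

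Averaging (27) with its version for $(q,p)$ gives
$$\Delta_n\ge1+\tfrac12(\Delta_p+\Delta_q).$$
Take $p=\lfloor n/2\rfloor$ and $q=\lceil n/2\rceil$. Induction and the equality case of (17) yield $\Delta_n\ge1+\lambda(n)$. Letting $\eta\to0$ gives $|W|-1\ge\lambda(N)$.

*(ii)* For an exact parametrization, let $t^-(h)$ and $t^+(h)$ be the infimum and supremum of the bounded open set $\{o_h<\infty\}$, when it is nonempty. Lemma 6, with $t_0=t^-(k)$, $t_1=t^+(h)$ and $n$ large, shows that
$$t^+(h)-t^-(k)\notin(0,1).\tag{28}$$
If $\Psi$ has period $T_0>0$, take $k=S_{jT_0}h$ with $j\in\mathbb Z$. The differences in (28) form a two-sided arithmetic progression with step $T_0$. It can avoid $(0,1)$ only if $T_0\ge1$.

*(iii)* Let the support of $h$ have right endpoint $\tau$. Tangency to the identity and the position of $W$ give
$$\tau\le t^+(h)\le\tau+L_- .$$
If $L_-<1$, fix a nonzero $k$ and choose $\tau$ strictly between $t^-(k)$ and $t^-(k)+1-L_-$. This contradicts (28).

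Likewise, if the support of $k$ has left endpoint $\tau+1$, then $\tau-L_+\le t^-(k)\le\tau$. If $L_+<1$, fix a nonzero $h$ and choose $\tau$ strictly between $t^+(h)-1+L_+$ and $t^+(h)$. This again contradicts (28). ∎

## 10 Conclusion

Every plant (1)–(2) under Assumption 1 is locally and exactly linearizable by dynamic boundary feedback, with no Volterra structure required. Unless static feedback already suffices, an exact analytic design with finite memory must vary in time. Period one and two unit delay lines always suffice. A time-invariant design reaches order $N$ with memory $\lambda(N)\le\log_2N$, and for generic plants no analytic time-invariant design reaches it with less.

The impossibility results and lower bounds use analyticity. We do not know whether they hold for designs that are only smooth.

## References

[1] F. Bribiesca-Argomedo and M. Krstic. Backstepping-forwarding control and observation for hyperbolic PDEs with Fredholm integrals. *IEEE Transactions on Automatic Control*, 60, 2015.

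[2] B. Charlet, J. Lévine, and R. Marino. On dynamic feedback linearization. *Systems & Control Letters*, 13, 1989.

[3] J. N. Clelland, T. J. Klotz, and P. J. Vassiliou. Dynamic feedback linearization of control systems with symmetry. arXiv:2103.05078.

[4] J.-M. Coron, L. Hu, and G. Olive. Stabilization and controllability of first-order integro-differential hyperbolic equations. *Journal of Functional Analysis*, 271, 2016.

[5] M. Fliess, J. Lévine, P. Martin, and P. Rouchon. Flatness and defect of non-linear systems: introductory theory and examples. *International Journal of Control*, 61, 1995.

[6] J. W. Grizzle. Feedback linearization of discrete-time systems. In *Analysis and Optimization of Systems*. Springer, 1986.

[7] J. W. Grizzle and P. V. Kokotović. Feedback linearization of sampled-data systems. *IEEE Transactions on Automatic Control*, 33, 1988.

[8] B. Jakubczyk. Feedback linearization of discrete-time systems. *Systems & Control Letters*, 9, 1987.

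[9] B. Jakubczyk and W. Respondek. On linearization of control systems. *Bulletin de l'Académie Polonaise des Sciences, Série des Sciences Mathématiques*, 28, 1980.

[10] W. Kang and A. J. Krener. Extended quadratic controller normal form and dynamic state feedback linearization of nonlinear systems. *SIAM Journal on Control and Optimization*, 30, 1992.

[11] A. J. Krener. Approximate linearization by state feedback and coordinate change. *Systems & Control Letters*, 5, 1984.

[12] M. Krstic. Feedback linearization of hyperbolic PDEs with Volterra nonlinearities. arXiv:2604.27400, 2026.

[13] M. Krstic. Approximate feedback linearization for a nonlinear hyperbolic PDE class — Part I: Volterra truncation. arXiv:2607.04361, 2026.

[14] M. Krstic. Approximate feedback linearization for a nonlinear hyperbolic PDE class — Part II: Neural operator. arXiv:2607.04362, 2026.

[15] H. Mounier and J. Rudolph. Flatness-based control of nonlinear delay systems: a chemical reactor example. *International Journal of Control*, 71, 1998.

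[16] E. C. Titchmarsh. The zeros of certain integral functions. *Proceedings of the London Mathematical Society (2)*, 25, 1926.

[17] R. Vazquez and M. Krstic. Control of 1-D parabolic PDEs with Volterra nonlinearities, Parts I and II. *Automatica*, 44, 2008.
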